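# A tethered "middle" thermostat scheme for multiple time step sampling with error bounds independent of the fast forces

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a multiple time step extension of the "middle" thermostat scheme that uses one slow force evaluation per time interval. The fast system is propagated while it is tied by springs to a fixed anchor, and this step is assumed to preserve its Boltzmann distribution exactly. The fast potential may be arbitrarily stiff, anharmonic, nonconvex or singular. When the slow potential is harmonic and the outer friction is zero, the exact configurational distribution is stationary for every fast potential, up to the Verlet stability limit of the slow force alone. When the slow potential has a bounded and Lipschitz Hessian, and both the slow and fast steps are dissipative, we bound the long-time root mean square error of the mean force per degree of freedom. The bound is $O(\Delta t^2)$ at fixed thermostat strength per step and $O(\Delta t)$ at fixed friction. Neither the bound nor the restriction on $\Delta t$ involves the fast potential or a mixing time, and the system size enters only through derivative bounds on the slow potential. For the conventional impulse method with a Langevin thermostat, the same error is unbounded over harmonic fast potentials at every $\Delta t$.

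## I. Introduction

The cost of sampling a canonical ensemble by molecular dynamics (MD) is largely set by how often the expensive forces must be computed. Zhang, Liu, Chen, Zheng, Yan and Liu [1] showed that placing the thermostat between two half updates of the coordinates permits much larger time intervals at the same accuracy. Their "middle" scheme contains the BAOAB algorithm of Leimkuhler and Matthews [2]. It gives the exact configurational distribution of a harmonic system for any thermostat that preserves the Maxwell distribution.

Two limitations remain. This exactness result needs the whole potential to be harmonic, and the fastest vibration still limits the time interval. The closing section of Ref. [1] therefore points to multiple time step methods and to constraints, both of which were later combined with the middle scheme [3].

The standard impulse (RESPA) method [4], however, suffers from resonances between the slow kicks and the fast motion [5]. Mollified impulses have finite-time error bounds independent of the fast frequencies when the fast force is linear [6]. Force extrapolation with friction [7], colored noise [8] and isokinetic constraints [9] suppress resonances in practice. For ring polymers, a Cayley-modified middle scheme is exact when the external potential, like the springs, is harmonic [10]. We know of no earlier scheme with a second-order sampling bound that holds at once for all nonlinear fast forces, arbitrarily long runs and all system sizes.

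A Metropolis test on the slow energy removes the bias [11], but the step must then shrink as the system grows. For example, the recent composite sampler of Liu and Chewi [12] allows any convex fast potential, and uses a squared step of order $d^{-1/2}$, up to logarithms, for $d$ degrees of freedom.

In this paper we show that the thermostat step of the middle scheme can absorb the entire fast system. If this fast step is performed exactly, the harmonic exactness of Ref. [1] extends to a harmonic slow potential plus an *arbitrary* fast potential (Theorem 1). For a slow potential with a bounded and Lipschitz Hessian, and with sufficient friction, the long-time error is controlled by the slow potential alone (Theorem 2).

Several ingredients have earlier sources.

- Our tethered distribution is the restricted Gaussian distribution of the proximal sampler [13].
- Reflection of a Gaussian variable is Adler's over-relaxation [14]. Yuan, Guo and Chen [15] combine a reflected auxiliary variable with a half-period trajectory to accelerate proximal sampling.
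- Gaussian auxiliary fields give exact samplers for quadratic interactions when the interaction matrix is known and factorized [16].
- Bounding a time-averaged Fisher information by an entropy budget follows Ref. [17].

What we add is the use of the ordinary slow kick as the reflection, so that the tethered step never involves the slow potential, and a reference distribution that separates the resulting error from the fast potential.

Section II describes the tethered system and its thermostats, and Section III gives the algorithm. Section IV contains the error analysis, first for a harmonic and then for a general slow potential. Section V treats two examples, and Section VI concludes.

## II. Fast and slow forces

### 1. Notation

We use mass-weighted coordinates, scaled so that $k_BT=1$, and put $\sigma=\Delta t/2$. The potential energy is $U_f+U_s$.

The fast part $U_f$ is any continuous function on an open set $\Omega\subset\mathbb R^d$, and is $+\infty$ outside $\Omega$. This allows stiff bonds, hard cores, singular repulsions, and the springs of path integral MD.

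The slow part is $U_s\in C^3(\mathbb R^d)$. Its Hessian $A(x)$ is bounded, and we always assume that the eigenvalues of $\sigma^2A(x)$ are bounded above by a constant less than one. The target distribution is

$$\rho(dx)=Z^{-1}e^{-U_s(x)}\lambda(dx),\qquad \lambda(dx)=e^{-U_f(x)}dx,\qquad 0<Z<\infty. \tag{1}$$

For probability measures with $u=d\alpha/d\alpha'$, the relative entropy and the relative Fisher information are

$$S(\alpha|\alpha')=\int u\ln u\,d\alpha',\qquad I(\alpha|\alpha')=\int\frac{|\nabla u|^2}{u}\,d\alpha'. \tag{2}$$

The gradient is a weak gradient (on $\Omega$ for coordinate distributions), and $I=\infty$ if it does not exist. If a sampled distribution is written as $\alpha\propto e^{-U_f-W}$, then

$$I(\alpha|\rho)=\left\langle|\nabla W-\nabla U_s|^2\right\rangle_\alpha . \tag{3}$$

Thus $(I/d)^{1/2}$ is the root mean square error of the mean force per degree of freedom.

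### 2. Thermostats for the tethered system

For an anchor $y\in\mathbb R^d$, define the probability measure

$$\lambda_y(dx)\propto\exp\left[-\frac{|x-y|^2}{2\sigma^2}\right]\lambda(dx). \tag{4}$$

A *fast step* is any Markov kernel $\Gamma_y$, measurable in $y$, that preserves $\lambda_y$. It may be deterministic. It may also carry auxiliary variables, provided that it preserves the product of $\lambda_y$ with a fixed probability distribution for them.

A fast step without persistent auxiliary variables has *strength* $b>0$ if

$$S(\alpha\Gamma_y|\lambda_y)+b\sigma^2I(\alpha\Gamma_y|\lambda_y)\le S(\alpha|\lambda_y) \tag{5}$$

for all $y$ and $\alpha$. There are three basic examples.

**a) Half-period dynamics.** Draw $\dot x$ from the Maxwell distribution and integrate

$$\ddot x=-\nabla U_f(x)-(x-y)/\sigma^2 \tag{6}$$

for a time $\pi\sigma$. This is a fast step whenever the flow exists. A Nosé–Hoover chain may be coupled to Eq. (6).

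**b) Resampling.** Draw $x$ afresh from $\lambda_y$. This analogue of an Andersen collision has every strength $b$.

**c) Brownian thermostat.** Run the reversible diffusion

$$dx=-\left[\nabla U_f(x)+(x-y)/\sigma^2\right]d\tau+\sqrt2\,dB_\tau \tag{7}$$

for an exponentially distributed time of mean $b\sigma^2$. Appendix B defines this step for general $U_f$ and shows that it has strength $b$, however slowly the diffusion mixes.

No fast step increases relative entropy. Hence step a) followed by step c) also has strength $b$.

## III. The tethered middle scheme

Choose an outer thermostat strength $a\in[0,1]$ and put

$$c=\sqrt{1-a},\qquad s=\sqrt a,\qquad \kappa=\frac{s}{2(1+c)} .$$

One time interval begins with the *slow step*

$$\begin{aligned}p&\leftarrow cp+s\xi-(1+c)\,\sigma\,\nabla U_s(x+\kappa\sigma\xi),\\ y&\leftarrow x+\sigma p,\end{aligned} \tag{8}$$

where $\xi$ is a fresh standard Gaussian vector. It ends with the fast step

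$$\begin{aligned}x&\leftarrow \text{a draw from }\Gamma_y(x,\cdot),\\ p&\leftarrow (x-y)/\sigma .\end{aligned} \tag{9}$$

The slow force is evaluated once. No slow energy or Hessian is needed.

Suppose that $U_f=0$ and $a=0$. Any thermostat $p\mapsto p'$ that preserves the Maxwell distribution defines a fast step $y-\sigma p\mapsto y+\sigma p'$. Eqs. (8)–(9) are then exactly the middle scheme of Ref. [1], with adjacent half kicks merged.

The scheme also retains inertia when $U_f\ne0$. For the half-period step with initial velocity $v$, variation of constants gives

$$\begin{aligned}p'&=p-\sigma\int_0^\pi \sin\theta\;\nabla U_f\big(x(\sigma\theta)\big)\,d\theta\\&=p-\Delta t\,\nabla U_f(y)-\frac{\pi}{8}\Delta t^2\,\nabla^2U_f(y)\,v+O(\Delta t^3),\end{aligned} \tag{10}$$

where the expansion is for a fixed smooth $U_f$. The term containing $v$ has mean zero. With $c=e^{-\gamma\Delta t}$, the scheme is therefore consistent with Langevin dynamics on $U_f+U_s$ at friction $\gamma$. This expansion is not used below.

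## IV. Error analysis

### 1. A reference distribution preserved by every fast step

We describe the state by $(x,y)$, where $y=x-\sigma p$ between time intervals. The slow step changes only $y$, and the fast step changes only $x$. Define

$$\begin{gathered}m(x)=x-\sigma^2\nabla U_s(x),\qquad C(x)=1-\sigma^2A(x),\\ V(y)=\max_{x'}\left[U_s(x')-\frac{|x'-y|^2}{2\sigma^2}\right].\end{gathered} \tag{11}$$

The bracket is strongly concave. Hence $m$ is a diffeomorphism with Jacobian $C$, and the maximum is attained at $x'=m^{-1}(y)$. The definition also gives $e^{-|x-y|^2/2\sigma^2}\le e^{V(y)-U_s(x)}$, so Eq. (4) can be normalized.

Introduce

$$z=\frac{y-m(x)}{\sigma},\qquad Q_x(z)=V(y)+\frac{|x-y|^2}{2\sigma^2}-U_s(x). \tag{12}$$

Between time intervals, $-z=p-\sigma\nabla U_s(x)$ is the momentum after a half kick. Since $\nabla V(y)=(x'-y)/\sigma^2$, we have

$$Q_x(0)=0,\qquad \nabla Q_x(z)=\frac{x'-x}{\sigma},\qquad \nabla^2Q_x(z)=C(x')^{-1}, \tag{13}$$

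with $x'=m^{-1}(m(x)+\sigma z)$. In particular, $\nabla Q_x(0)=0$.

Consider the finite measure

$$\begin{aligned}\nu&=\rho(dx)\,(2\pi)^{-d/2}e^{-Q_x(z)}\,dz\\&=Z^{-1}(2\pi\sigma^2)^{-d/2}\,e^{-V(y)}\,e^{-|x-y|^2/2\sigma^2}\,\lambda(dx)\,dy,\end{aligned} \tag{14}$$

and let $\hat\nu$ be its normalization.

The second line shows that the conditional distribution of $x$ given $y$ is $\lambda_y$. *Every fast step therefore preserves $\nu$ exactly.* The first line shows that the conditional distribution of $z$ given $x$ does not involve $U_f$. All of the error is thus made in the slow step, at fixed $x$, where the fast potential plays no part.

Substituting Eq. (12) into Eq. (8), we find that the slow step is $z'=-z$ for $a=0$. For $a>0$ it is

$$z'=-cz+s\chi,\qquad \chi=\xi-\frac{\sigma}{2\kappa}\big[\nabla U_s(x+\kappa\sigma\xi)-\nabla U_s(x)\big]. \tag{15}$$

### 2. Stationary state distribution for a harmonic slow potential

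**Theorem 1.** *Let $U_s$ have a constant Hessian $A$, with $C=1-A\Delta t^2/4$ positive definite, and let $a=0$.*

*(a) For every fast potential and every fast step, the distribution*

$$\hat\nu\propto\exp\left[-U_f(x)-U_s(x)-\tfrac12 z^TC^{-1}z\right]dx\,dz \tag{16}$$

*is stationary, and its coordinate marginal is exactly $\rho$. Auxiliary variables, if present, have their own fixed distribution. The statement remains true if $e^{-U_f}dx$ is replaced by any measure $\lambda$ with $0<Z<\infty$, such as a measure on a constraint surface.*

*(b) Suppose that $\lambda$ is as in Eq. (1), $\Omega$ is connected, and the fast step has positive strength. Then the stationary chain is ergodic. For every $\varphi\in L^1(\rho)$ and almost every initial state, the time average of $\varphi(x)$ converges almost surely to $\langle\varphi\rangle_\rho$.*

*Proof.* (a) By Eq. (13), $Q_x(z)=z^TC^{-1}z/2$, so Eq. (14) reduces to Eq. (16). The slow step $z\mapsto-z$ preserves this measure, and so does the fast step. No regularity of $\lambda$ has been used.

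(b) Let $\mu=f\hat\nu$ be $\hat\nu$ conditioned on an invariant set of positive measure. It suffices to show that $f$ is constant.

The measure $\mu$ is stationary and has finite relative entropy. The slow step is an involution that preserves $\hat\nu$, so it leaves this entropy unchanged. The fast step must then leave it unchanged too. By Eq. (5), $\nabla_xf=0$ at fixed $y$. Since $\Omega$ is connected, $f=f(y)$.

The distribution just before the fast step has the same $y$-marginal and the same relative entropy as $\mu$. By the chain rule for entropy, its conditional distributions are also $\lambda_y$, so it equals $\mu$. Hence

$$f(2m(x)-y)=f(y)$$

for almost every $(x,y)$. Translations are continuous in $L^1_{\rm loc}$, so for every $x\in\Omega$ this holds for almost every $y$.

Composing two of these reflections shows that $f$ is invariant under translation by $2C(x_1-x_2)$ for all $x_1,x_2\in\Omega$. These vectors fill a neighborhood of the origin, so $f$ is constant. Birkhoff's theorem gives the last assertion. ∎

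For $U_f=0$, Eq. (16) is the stationary distribution in Eq. (38) of Ref. [1].

### 3. Error bounds for a general slow potential

Assume that, for all $x$ and $x'$,

$$\|A(x)\|\le L,\qquad\|A(x)-A(x')\|\le\Lambda,\qquad\|A(x)-A(x')\|_F\le K|x-x'|. \tag{17}$$

Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. One can always take $\Lambda=2L$.

The three constants do not grow with $d$ for local interactions. More precisely, this holds when $U_s$ is a sum of terms with uniformly bounded second and third derivatives, each term involves a bounded number of coordinates, and each coordinate enters a bounded number of terms.

Let $\mu_k$ be the distribution of the state after $k$ time intervals, and let $\rho_k$ be its coordinate marginal. A run of $n$ intervals samples $\bar\rho_n=n^{-1}\sum_{k=1}^n\rho_k$.

Let $g_x$ be the centered Gaussian distribution with covariance $C(x)$. For $\mu=\mu^x(dx)\,\alpha_x(dz)$, put

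$$D(\mu)=\int S(\alpha_x|g_x)\,\mu^x(dx). \tag{18}$$

This measures how far the momenta are from their local harmonic equilibrium.

**Theorem 2.** *Assume Eq. (17), and suppose that*

$$0<a\le1,\qquad L\Delta t^2\le1,\qquad\Lambda\Delta t^2\le a/5. \tag{19}$$

*Put*

$$\delta=\frac{2K^2\Delta t^6}{a}+\frac{aL^4\Delta t^8}{2000}.$$

*The following statements hold for every $d$ and every fast potential.*

*(a) The coordinate marginal of $\hat\nu$ is proportional to $e^{-U_f-U_*}$, where $U_*$ does not depend on $U_f$ and*

$$\frac1d\,|\nabla U_*(x)-\nabla U_s(x)|^2\le2K^2\Delta t^4\quad\text{for all }x. \tag{20}$$

*For every fast step,*

$$S(\mu_n|\hat\nu)+\frac a4\sum_{k=0}^{n-1}D(\mu_k)\le S(\mu_0|\hat\nu)+n\,\delta\,d. \tag{21}$$

*(b) Let the fast step have strength $b\ge a/10$. Start from $x\sim\rho_0$, with $p-\sigma\nabla U_s(x)$ drawn independently from the Maxwell distribution. Suppose that $S_0=S(\rho_0|\rho)/d+1/3$ is finite. Then, for all $n\geq1$,*

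$$\frac1d\,I(\bar\rho_n|\rho)\le\frac{160K^2\Delta t^4}{a^2}+\frac{L^4\Delta t^6}{25}+\frac{80(S_0+\delta)}{a\,n\,\Delta t^2}. \tag{22}$$

*(c) Suppose, in addition to the assumptions of (b), that $\rho$ satisfies the logarithmic Sobolev inequality $S(\cdot|\rho)\le\frac12C_{\rm LS}I(\cdot|\rho)$. Then every observable $\varphi$ with Lipschitz constant $d^{-1/2}$ satisfies*

$$\limsup_{n\to\infty}\left|\langle\varphi\rangle_{\bar\rho_n}-\langle\varphi\rangle_\rho\right|\le C_{\rm LS}\left(\frac{13K\Delta t^2}{a}+\frac{L^2\Delta t^3}{5}\right). \tag{23}$$

The normalization in (c) is that of an intensive observable, such as $d^{-1}\sum_i\phi(x_i)$ with $|\phi'|\le1$. If auxiliary variables are present in (a), $\hat\nu$ includes their fixed distribution, and the proof conditions on them together with $x$.

The proof rests on an estimate for one slow step at fixed $x$. For a probability density $\alpha(z)$, define the free energy

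$$\Psi_x(\alpha)=\int\alpha\ln\frac{\alpha}{(2\pi)^{-d/2}e^{-Q_x}}\,dz. \tag{24}$$

**Lemma 3.** *Assume Eqs. (17) and (19). Let $z$ have distribution $\alpha$, with $\Psi_x(\alpha)<\infty$, and let $\alpha'$ be the distribution of $z'$ in Eq. (15). Then*

$$\Psi_x(\alpha')\le\Psi_x(\alpha)-\frac a4S(\alpha|g_x)+\delta d. \tag{25}$$

*Moreover, the mean $\bar z_x$ of the probability density proportional to $e^{-Q_x}$ satisfies $|\bar z_x|^2\le18\sigma^6K^2d$.*

The lemma is proved in Appendix A.

*Proof of Theorem 2.* Put $\ell=\sigma^2L\le1/4$.

**a) Entropy balance.** Write $\nu=\rho(dx)\,q(x,y)\,dy$, with

$$q(x,y)=(2\pi\sigma^2)^{-d/2}\exp\left[U_s(x)-V(y)-\frac{|x-y|^2}{2\sigma^2}\right].$$

At fixed $y$ we have $\nabla_xq=qz/\sigma$. The function $U_*=U_s-\ln\int q\,dy$ therefore satisfies $\nabla U_s-\nabla U_*=\bar z_x/\sigma$. The last statement of Lemma 3 now gives Eq. (20).

Next define

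$$\Phi(\mu)=\int\ln\frac{d\mu}{d\nu}\,d\mu=S(\mu^x|\rho)+\int\Psi_x(\alpha_x)\,\mu^x(dx). \tag{26}$$

This differs from $S(\mu|\hat\nu)$ by a constant. The slow step leaves $\mu^x$ unchanged. By Lemma 3, it increases $\Phi$ by at most $\delta d-aD(\mu)/4$. The fast step preserves $\nu$, so it does not increase $\Phi$. Summing over the steps proves Eq. (21).

**b) Mean force.** Let $J(\mu)$ be the average of $I(\mu(\cdot|y)\,|\,\lambda_y)$ over the $y$-marginal of $\mu$. The chain rule for entropy and Eq. (5) strengthen the balance to

$$\Phi(\mu_{k+1})+b\sigma^2J(\mu_{k+1})+\frac a4D(\mu_k)\le\Phi(\mu_k)+\delta d. \tag{27}$$

Eq. (13) gives

$$\frac{|z|^2}{2(1+\ell)}\le Q_x(z)\le\frac{|z|^2}{2(1-\ell)} .$$

The lower bound shows that $\nu$ has mass at most $(1+\ell)^{d/2}$, so $\Phi\ge-\ell d/2$ always. It also shows that $\langle|z|^2\rangle_\mu$ is finite whenever $\Phi(\mu)$ is finite. Initially $z$ is standard Gaussian, so the upper bound gives

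$$\Phi(\mu_0)\le S(\rho_0|\rho)+2\ell d/3 .$$

Sum Eq. (27) over $k=0,\dots,n$ and discard nonnegative terms. Since $7\ell/6\le1/3$, we obtain

$$\sum_{k=1}^n\left[\frac a4D(\mu_k)+b\sigma^2J(\mu_k)\right]\le d\,\big[S_0+(n+1)\delta\big]. \tag{28}$$

It remains to relate the left side to the coordinate marginal. Fix $k\ge1$ and put $f=d\mu_k/d\nu$. Then

$$J(\mu_k)=\int\frac{|\nabla_xf|^2}{f}\,d\nu,\qquad u_k:=\frac{d\rho_k}{d\rho}=\int fq\,dy .$$

The weak $x$-gradient of $fq$ is $q\nabla_xf+fqz/\sigma$. It is integrable over $\Omega'\times\mathbb R^d$ for each compact $\Omega'\subset\Omega$. Indeed, $J(\mu_k)$ and $\langle|z|^2\rangle_{\mu_k}$ are finite, and the density of $\rho$ is bounded below on $\Omega'$. Fubini's theorem therefore gives

$$\nabla\ln u_k(x)=\mathbb E_{\mu_k}[\nabla_x\ln f\mid x]+\frac1\sigma\,\mathbb E_{\mu_k}[z\mid x]. \tag{29}$$

The covariance of $g_x$ is at most $5/4$. The transport inequality, Eq. (32) below, thus gives $|\mathbb E[z|x]|^2\le\frac52S(\alpha_x|g_x)$. Squaring Eq. (29) and using Jensen's inequality and $b\ge a/10$, we find

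$$I(\rho_k|\rho)\le2J(\mu_k)+\frac5{\sigma^2}D(\mu_k)\le\frac{20}{a\sigma^2}\left[\frac a4D(\mu_k)+b\sigma^2J(\mu_k)\right]. \tag{30}$$

Fisher information is convex in its first argument. Eqs. (28) and (30) therefore yield Eq. (22).

**c) Observables.** By Herbst's argument [18], the logarithmic Sobolev inequality implies

$$\left\langle e^{t(\varphi-\langle\varphi\rangle_\rho)}\right\rangle_\rho\le e^{C_{\rm LS}t^2/2d}$$

for all real $t$. The variational formula for relative entropy then gives

$$|\langle\varphi\rangle_\alpha-\langle\varphi\rangle_\rho|^2\le\frac{2C_{\rm LS}}dS(\alpha|\rho)\le\frac{C_{\rm LS}^2}dI(\alpha|\rho).$$

Apply Eq. (22) with $\alpha=\bar\rho_n$. ∎

### 4. Choice of the thermostat parameters

At fixed $a$ and $b$, Eqs. (22)–(23) give second-order accuracy in the limit of long runs.

To keep a fixed outer friction $\gamma$ instead, take $c=e^{-\gamma\Delta t}$ with $\gamma\Delta t\le1/2$. Then $\gamma\Delta t\le a\le2\gamma\Delta t$, and Eq. (19) holds if $L\Delta t^2\le1$ and $5\Lambda\Delta t\le\gamma$. For a run started from $\hat\nu$, Eq. (21) bounds the relative entropy per degree of freedom at time $t=n\Delta t$ by

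$$t\left(\frac{2K^2\Delta t^4}{\gamma}+\frac{\gamma L^4\Delta t^8}{1000}\right).$$

Relative entropy is quadratic in small deviations, so this is a second-order bound on finite time intervals, valid for any fast step. The infinite-time bound on the mean force error from Eq. (22) becomes $13K\Delta t/\gamma+L^2\Delta t^3/5$. It is only of first order, but it remains independent of the fast potential.

## V. Analytical examples

### 1. Comparison with the impulse method

Let $d=1$, $U_f=\omega^2x^2/2$ and $U_s=-f_0x$, with $f_0>0$. Consider the impulse method with exact Langevin dynamics of the fast system between two slow half kicks. This is the limit of the usual multiple time step middle scheme as the inner interval tends to zero.

Let the friction be $\gamma\in(0,2\omega)$, and put $\tilde\omega^2=\omega^2-\gamma^2/4$. The stationary coordinate distribution is Gaussian with variance $\omega^{-2}$. Summing the responses to all earlier kicks gives its mean,

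$$\bar x=\frac{f_0\Delta t}{\tilde\omega}\sum_{k\ge1}e^{-k\gamma\Delta t/2}\sin(k\tilde\omega\Delta t)=\frac{f_0\Delta t}{2\tilde\omega}\,\frac{\sin(\tilde\omega\Delta t)}{\cosh(\gamma\Delta t/2)-\cos(\tilde\omega\Delta t)}. \tag{31}$$

The error of the mean force is $|\omega^2\bar x-f_0|$. For any fixed $\Delta t$ and $\gamma$, it diverges along $\tilde\omega\Delta t=2\pi j+\pi/2$ as $j\to\infty$.

The failure also appears in the coordinate itself. Take $\tilde\omega\Delta t=2\pi+\gamma\Delta t/2$ and let $\Delta t\to0$ at fixed $\gamma$. The error of $\bar x$ then tends to $f_0/\gamma$ standard deviations.

For the tethered scheme this example has $K=L=\Lambda=0$. The long-time error in Eq. (22) vanishes for all $\omega$ and $\Delta t$.

### 2. The second order is attained

Let $\Omega$ be a bounded interval, let $a=1$, and use resampling as the fast step. Let $U_s$ satisfy Eq. (17), with $U_s'''=K>0$ on a neighborhood of $\overline\Omega$. Eq. (15) gives

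$$\mathbb E\chi=-K\sigma^3/8+o(\sigma^3),$$

uniformly for $x\in\Omega$.

After resampling, the first term of Eq. (29) vanishes. Since $y_k=m(x_{k-1})+\sigma\chi_k$, that equation yields

$$\int u_k'\,d\rho=\frac{\mathbb E\chi_k}{\sigma}+\frac{\mathbb E[m(x_{k-1})-m(x_k)]}{\sigma^2}.$$

The last term telescopes when averaged over $k$. The Cauchy–Schwarz inequality then gives

$$\liminf_{n\to\infty}I(\bar\rho_n|\rho)^{1/2}\ge(1-o(1))\frac{K\Delta t^2}{32}.$$

Thus the power of $\Delta t$ in the leading term of Eq. (22) cannot be improved for this scheme.

## VI. Concluding remarks

The harmonic exactness of the middle scheme survives the addition of any fast potential, provided that the fast system is propagated on a tether. For a slow potential satisfying Eq. (17), the same construction has long-time error bounds with no dependence on the fast forces, and hence no resonance peaks.

The results have the following limits.

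- The fast step must preserve $\lambda_y$ exactly, and its cost is not estimated. If $U_f$ is a sum over molecules, $\lambda_y$ factorizes, and a discretized inner trajectory can be corrected by a separate Metropolis test for each molecule. This suffices for Theorems 1(a) and 2(a). We have verified Eq. (5) only for steps that end with resampling or with the continuous Brownian thermostat.
- A small error in the mean force does not by itself fix the relative populations of basins separated by high barriers. Theorem 2(c) needs a functional inequality for this reason.
- The scheme is designed for configurational sampling and does not reproduce the real-time motion of the stiff modes. We have not tested its efficiency numerically.

## Appendix A. Free energy change in one slow step

We prove Lemma 3. Fix $x$, drop it from the notation, and put $\varepsilon=\sigma^3K\sqrt d$ and $\ell=\sigma^2L$. By Eq. (19), the eigenvalues of $C(x')$ lie in $[3/4,5/4]$ for every $x'$.

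### 1. Standard inequalities

Let $g$ be a probability density with $-\nabla^2\ln g\ge v^{-1}$, and let $W_2$ be the quadratic Wasserstein distance. The Poincaré, Talagrand and logarithmic Sobolev inequalities [18] state that

$$\operatorname{Var}_g\phi\le v\,\mathbb E_g|\nabla\phi|^2,\qquad W_2(\alpha,g)^2\le2v\,S(\alpha|g)\le v^2I(\alpha|g). \tag{32}$$

Let $X$ and $Y$ be independent, with finite second moments and finite differential entropies $h$. For $c^2+s^2=1$, the Shannon–Stam inequality [19] states that

$$h(cX+sY)\ge c^2h(X)+s^2h(Y). \tag{33}$$

We also need an estimate for Taylor remainders. Let $F\in C^3$ satisfy $\nabla F(0)=0$ and $\nabla^2F(0)=0$, and let $\nabla^2F$ be $k$-Lipschitz in the Frobenius norm. Let $\eta$ be a centered Gaussian vector with covariance $\Sigma\le v$. Then

$$|\mathbb E\nabla F(\eta)|\le\tfrac12kv\sqrt d,\qquad\mathbb E|\nabla F(\eta)|^2\le\tfrac54k^2v^2d. \tag{34}$$

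To prove the first bound, use the heat equation in the form

$$\frac d{dt}\mathbb E\nabla F(\sqrt t\,\eta)=\frac12\,\mathbb E\left[\nabla\operatorname{tr}(\Sigma\nabla^2F)\right](\sqrt t\,\eta).$$

The trace has Lipschitz constant at most $k\|\Sigma\|_F\le kv\sqrt d$, and integration over $0\le t\le1$ gives the claim.

For the second bound, the Poincaré inequality bounds the total variance of $\nabla F(\eta)$ by $v\,\mathbb E\|\nabla^2F(\eta)\|_F^2\le k^2v^2d$. Adding the squared mean completes the proof of Eq. (34).

### 2. The anharmonic remainder

Put $r(z)=Q(z)-z^TC^{-1}z/2$, and write $g=g_x$ from now on. Then

$$\Psi(\alpha)=S(\alpha|g)+\mathbb E_\alpha r-\tfrac12\ln\det C. \tag{35}$$

If $\Psi(\alpha)$ is finite, so are the second moment of $\alpha$ and all terms in Eq. (35).

By Eq. (13),

$$\nabla^2r(z)=\sigma^2C(x')^{-1}[A(x')-A(x)]\,C(x)^{-1},$$

and the map $z\mapsto x'$ has Lipschitz constant $4\sigma/3$. It follows that $\|\nabla^2r\|\le\frac{16}9\sigma^2\Lambda$. It also follows that Eq. (34) applies to $r$, with $k=\frac{64}{27}\sigma^3K$ and $v=\frac54$. Thus

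$$\mathbb E_g|\nabla r|^2\le11\varepsilon^2. \tag{36}$$

The left side of Eq. (36) is the Fisher information of $g$ relative to the density proportional to $e^{-Q}$. Since $\nabla^2Q\ge4/5$, Eq. (32) gives

$$|\bar z_x|^2\le\tfrac{25}{16}\cdot11\varepsilon^2\le18\varepsilon^2 .$$

This is the last statement of the lemma.

Now couple $z\sim\alpha$ and $\eta\sim g$ optimally for $W_2$, and expand $r(z)$ about $\eta$. Write $S=S(\alpha|g)$. We use $W_2^2\le5S/2$, Eq. (36), and $\sigma^2\Lambda\le a/20$ to obtain

$$\begin{aligned}|\mathbb E_\alpha r-\mathbb E_gr|&\le\sqrt{11}\,\varepsilon W_2+\tfrac89\sigma^2\Lambda W_2^2\\&\le\sqrt{\tfrac{55}2\varepsilon^2S}+\frac a9S\;\le\;\frac a4S+\frac{55\varepsilon^2}a.\end{aligned} \tag{37}$$

The last step uses $\sqrt{55\varepsilon^2S/2}\le aS/8+55\varepsilon^2/a$.

### 3. The effective noise

The displacement of the force evaluation in Eq. (8) makes the distribution of $\chi$ close to $g$. To quantify this, write

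$$\chi=\tfrac12(1+C)\xi-\nabla F(\xi),\qquad\nabla^2F(\xi)=\tfrac12\sigma^2[A(x+\kappa\sigma\xi)-A(x)],$$

with $\nabla F(0)=0$. Eq. (34) applies with $v=1$ and $k=\kappa\sigma^3K/2\le s\sigma^3K/4$. Therefore

$$|\mathbb E\chi|\le\frac{s\varepsilon}8,\qquad\mathbb E|\nabla F|^2\le\frac{5\varepsilon^2}{64},\qquad\mathbb E\|\nabla^2F\|_F^2\le\frac{\varepsilon^2}{16}. \tag{38}$$

The Jacobian of $\xi\mapsto\chi$ is symmetric, with eigenvalues in $[7/8,9/8]$, so this map is a diffeomorphism. Put $C^{-1/2}\chi=\xi+w(\xi)$. Then

$$w=B\xi-C^{-1/2}\nabla F,\qquad B=\frac{(1-C)^2}{2C^{1/2}(1+C^{1/2})^2},\qquad\|B\|\le\frac{\ell^2}6 .$$

The Jacobian $\nabla w$ is similar to a symmetric matrix whose eigenvalues $t_i$ exceed $-1/2$. These satisfy $t_i-\ln(1+t_i)\le t_i^2$ and $\sum_i t_i^2\le\|\nabla w\|_F^2$. A change of variables and Gaussian integration by parts now give

$$\begin{aligned}S(\operatorname{law}\chi\,|\,g)&=\mathbb E\left[\tfrac12|w|^2+\operatorname{tr}\nabla w-\ln\det(1+\nabla w)\right]\\&\le\tfrac12\mathbb E|w|^2+\mathbb E\|\nabla w\|_F^2\\&\le3\|B\|_F^2+\tfrac43\mathbb E|\nabla F|^2+\tfrac83\mathbb E\|\nabla^2F\|_F^2\\&\le\frac{\ell^4d}{12}+\frac{\varepsilon^2}3.\end{aligned} \tag{39}$$

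### 4. Completion of the proof

Put $S'=S(\alpha'|g)$. Apply Eq. (33) to $z'=-cz+s\chi$, and expand the quadratic form in the exponent of $g$. Since $z$ and $\chi$ are independent,

$$S'\le(1-a)S+a\,S(\operatorname{law}\chi\,|\,g)-cs\,(\mathbb Ez)^TC^{-1}\mathbb E\chi .$$

Eq. (32), in the coordinates $C^{-1/2}z$, gives $|C^{-1/2}\mathbb Ez|^2\le2S$. By Eq. (38), the last term above is then at most

$$a\varepsilon\sqrt{S/24}\le a\left(\frac S4+\frac{\varepsilon^2}{24}\right).$$

Together with Eq. (39), this gives

$$S'\le\left(1-\frac{3a}4\right)S+a\left(\frac{\ell^4d}{12}+\frac{3\varepsilon^2}8\right). \tag{40}$$

Finally, use Eq. (35), apply Eq. (37) to both $\alpha$ and $\alpha'$, and insert Eq. (40):

$$\begin{aligned}\Psi(\alpha')-\Psi(\alpha)&\le\left(1+\frac a4\right)S'-\left(1-\frac a4\right)S+\frac{110\varepsilon^2}a\\&\le-\frac a4S+\frac{111\varepsilon^2}a+\frac{a\ell^4d}9.\end{aligned} \tag{41}$$

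Since $\varepsilon^2=K^2\Delta t^6d/64$ and $\ell^4=L^4\Delta t^8/256$, the last two terms sum to at most $\delta d$. This proves Eq. (25). ∎

## Appendix B. Strength of the Brownian thermostat

For general $U_f$, Eq. (7) is understood through the Dirichlet form $\int|\nabla\phi|^2d\lambda_y$ on the weighted Sobolev space $H^1(\Omega,\lambda_y)$. This corresponds to reflection at the boundary. The form is closed because $\lambda_y$ has a positive continuous density on $\Omega$.

Running for an exponential time applies the resolvent of this form. It maps a square-integrable probability density $f$, taken relative to $\lambda_y$, to the solution $\tilde f$ of

$$\int(\tilde f-f)\phi\,d\lambda_y+b\sigma^2\int\nabla\tilde f\cdot\nabla\phi\,d\lambda_y=0\qquad\text{for all }\phi\in H^1(\Omega,\lambda_y). \tag{42}$$

The resolvent is a Markov operator that preserves $\lambda_y$, and it extends to a contraction on $L^1$.

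Suppose first that $f$ lies between two positive constants. Then so does $\tilde f$, and we may take $\phi=\ln\tilde f$ in Eq. (42). Since $\int f\ln\tilde f\,d\lambda_y\le\int f\ln f\,d\lambda_y$, we get

$$b\sigma^2\int\frac{|\nabla\tilde f|^2}{\tilde f}\,d\lambda_y=\int(f-\tilde f)\ln\tilde f\,d\lambda_y\le\int f\ln f\,d\lambda_y-\int\tilde f\ln\tilde f\,d\lambda_y. \tag{43}$$

For a general $f$ of finite entropy, truncate $f$ to $[1/j,j]$ and normalize. As $j\to\infty$, the inputs converge in $L^1$ and in entropy, and the outputs converge in $L^1$. Lower semicontinuity of the entropy and of the Fisher information then gives Eq. (5).
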